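# Can the Regret of Online RLHF Stay Bounded? Sharp Rates for Transfer from Imperfect Reward Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imperfect reward models can reduce the cost of online Reinforcement Learning from Human Feedback (RLHF). For the KL-regularized objective, Huang, Li, Dann and He (2025) gave a transfer algorithm whose regret eventually grows as $\tilde O(\sqrt T)$, with no dependence on structural complexity measures. The best later bounds with this property are polylogarithmic in $T$ and do not use source models. We show that the regret need not grow at all. For rewards in $[0,1]$, a realizable class $\Pi$, regularization $\beta\le 1/3$, and $W$ sources with unknown smallest value gap $\Delta_{\min}$, our algorithm has regret
$$O\Big(\frac{WL}{\beta}+\min\big\{\Delta_{\min}T,\ \beta e^{1/\beta}L\big\}\Big),\qquad L=\log\frac{2|\Pi|}{\delta},$$
for all $T$ simultaneously, with probability $1-\delta$. A matching lower bound shows that the minimax total regret over sufficiently large classes is $\Theta(\beta e^{1/\beta}\log|\Pi|)$. A source with a tiny positive value gap need not reduce this cost. A source with uniform error $\varepsilon$ does: it lowers the exponent from $1/\beta$ to $2\varepsilon/\beta$, which is optimal, and $\varepsilon$ need not be known.

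## 1 Introduction

Preference labels are a major expense in online RLHF, while reward models built for related tasks are cheap to query. Huang et al. (2025) asked how much such *source* models can help when their quality is unknown. Their algorithm, Transfer Policy Optimization (TPO), follows the best source at first and later switches to a policy distilled from its own data. Its regret is eventually $\tilde O(\sqrt T)$, whatever the coverability of the policy class.

Faster rates have since been obtained for learning without sources. Among bounds that involve no structural complexity measure, the best we know are those of Wang et al. (2026). They are polylogarithmic in $T$ and exponential in $1/\beta$. This leaves three questions. Must the regret grow with $T$? Is the exponential factor necessary? Can an imperfect source remove it? Our contributions answer these questions.

- In Sec. 3, we bound the gap of a greedy policy by its prediction error on the data it is about to collect. For a suitable estimator, these errors are summable. This gives a bound on the total regret over an infinite horizon that depends on $\Pi$ only through $\log|\Pi|$.

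- In Sec. 4, we give a transfer algorithm, **B**udgeted **TPO** (BTPO), and prove our main result, Thm. 4.2. It strengthens the main theorem of Huang et al. in three ways. The regret is bounded in $T$. The price of selecting among sources stays bounded as their gaps vanish. A uniformly accurate source reduces the total regret exponentially.

- In Sec. 5, we prove lower bounds for all algorithms. For a fixed reward range, they match our horizon-free bound up to a constant factor. They also show that the main transfer terms of Thm. 4.2 are needed.

### 1.1 Related Work

**Regret in KL-Regularized RLHF.** XPO (Xie et al., 2024) has $\sqrt T$ regret that scales with coverability. Zhao et al. (2024) obtained fast sample complexity under a coverage condition. Logarithmic regret that scales with the eluder dimension is due to Zhao et al. (2025) for reward feedback and to Wu et al. (2025; 2026) for preferences. Ji et al. (2026) treat multi-armed bandits.

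The closest result is that of Wang et al. (2026), who remove the eluder dimension. With $\eta=1/\beta$ and $N$ candidate rewards in $[0,1]$, they prove $O(\eta e^{2\eta}\log T\log(NT/\delta))$ regret under reward feedback. They also prove polylogarithmic bounds under preference feedback. We obtain $O(\eta^{-1}(e^{\eta}-1-\eta)\log(N/\delta))$ under both reward and Bradley–Terry feedback (Cor. 3.4 and Remark A.1). Kang (2026) proves bounded regret for a different, zero-temperature criterion.

**Lower Bounds.** Skewed reference policies underlie the lower bounds of Xie et al. (2024), Foster et al. (2025) and Kim et al. (2026), which restrict how the learner samples or computes. Our learner may play any policy. We combine a skewed reference with rewards hidden in rare contexts, in the spirit of Foster et al. (2021). Thm. 5.3 is a regularized analogue of the trade-off found by Lattimore (2015).

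**Transfer and Technical Antecedents.** The transfer problem and the idea of transferring from one's own distilled policy are due to Huang et al. (2025). Shi et al. (2026) study a different problem, in which the labels themselves come from imperfect sources.

We use tempered posteriors (Walker and Hjort, 2001; Zhang, 2006) within the online-regression approach to bandits (Foster and Rakhlin, 2020). Our retirement rule is related to elimination methods for model selection (Pacchiano et al., 2020). Nishikawa and Suzuki (2026) also use clipping to turn squared error into regularized regret, in another setting.

## 2 Preliminary

### 2.1 Formulation of Online RLHF

We use the setting of Huang et al. (2025). The prompt space $\mathcal S$ and the response space $\mathcal A$ are finite. The prompt distribution is $\rho$, and the reference policy $\pi_{\rm ref}$ has full support. Write
$$\langle\pi,f\rangle=\mathbb E_{s\sim\rho,\,a\sim\pi(\cdot|s)}[f(s,a)],\qquad \|f\|_\pi^2=\langle\pi,f^2\rangle .$$
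KL divergences between policies are averaged over $\rho$.

For $\beta>0$, the objective $J_\beta(\pi;r)=\langle\pi,r\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref})$ is maximized by $\pi_r\propto\pi_{\rm ref}e^{r/\beta}$. For every function $r$ and policy $\pi$,
$$J_\beta(\pi_r;r)-J_\beta(\pi;r)=\beta\,\mathrm{KL}(\pi\|\pi_r).\tag{1}$$
The true reward $r^*$ takes values in $[0,R]$. We put $\pi^*=\pi_{r^*}$ and write $\Delta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*)$ for the value gap, which is convex in $\pi$.

In round $t$, the learner chooses a policy $\pi_t$. It then observes $s_t\sim\rho$, $a_t\sim\pi_t(\cdot|s_t)$, $\tilde a_t\sim\pi_{\rm ref}(\cdot|s_t)$ and a label $y_t\sim\mathbb P_{r^*}(\cdot|s_t,a_t,\tilde a_t)$. Here
$$\mathbb P_r(y=1|s,a,\tilde a)=\sigma\big(r(s,a)-r(s,\tilde a)\big),\qquad \sigma(x)=1/(1+e^{-x}).$$
The regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta(\pi_t)$.

**Assumption 2.1.** The learner knows a finite class $\Pi$ of full-support policies that contains $\pi^*$.

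Following Huang et al., map each $\pi\in\Pi$ to $\beta\log(\pi/\pi_{\rm ref})$, subtract the minimum over responses, and clip to $[0,R]$. This gives a class $\mathcal R$ of at most $|\Pi|$ rewards, one of which equals $r^*$ up to a function of $s$. Such shifts affect neither labels nor gaps, so we take $r^*\in\mathcal R$.

**Additional Notation.** We write $\wedge$ for minimum and $\vee$ for maximum. The *centered* version of $r$ is $\bar r(s,a)=r(s,a)-\mathbb E_{\tilde a\sim\pi_{\rm ref}(\cdot|s)}r(s,\tilde a)$. For $\delta\in(0,1)$, define
$$\Lambda=40e^R\log\frac{2|\Pi|}{\delta},\qquad \psi(x)=\frac{e^x-1-x}{x^2}=\int_0^1(1-u)e^{ux}\,du,\qquad H(x)=\frac{\Lambda}{\beta}\,\psi\Big(\frac x\beta\Big).$$
Thus $H(x)\le\Lambda\beta e^{x/\beta}/x^2$ for $x>0$, and $H(x)\le\Lambda/\beta$ for $x\le\beta$. Unless stated otherwise, $O(\cdot)$ hides only absolute constants.

### 2.2 Reward Transfer Setting

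The learner is given source rewards $r^1,\dots,r^W$ with values in $[0,R]$. They need not belong to $\mathcal R$. Let $\Delta(w)=\Delta(\pi_{r^w})$. We measure the quality of the sources in two ways:
$$\Delta_{\min}=\min_w\Delta(w),\qquad \varepsilon_{\min}=\min_w\|\bar r^w-\bar r^*\|_\infty .$$
Neither quantity is known to the learner.

### 2.3 Background on TPO

TPO gives a fraction $\alpha$ of its rounds to an online oracle. For us, the oracle is optional.

**Definition 2.2 (Online Oracle).** An online oracle with known constant $\mathsf C\ge\Lambda$ is a learner whose policies $\mu_1,\mu_2,\dots$ satisfy the following with probability $1-\delta$: $\sum_{i\le n}\Delta(\mu_i)\le\sqrt{\mathsf Cn}$ for every $n$ up to the number of times it is called.

For $R\ge1$, the oracles of Huang et al. have $\mathsf C=\tilde O(R^2e^{4R}\mathcal C(\Pi))$, where $\mathcal C(\Pi)$ is a complexity measure such as coverability. Let $\pi^t_{\rm mix}=\frac1t\sum_{i\le t}\pi_i$ and $\mathrm{Cov}_t=\langle\pi^*,\pi^*/\pi^t_{\rm mix}\rangle\ge1$. For $\alpha\le1/2$, their main result (Thm. 4.4) bounds the regret of TPO, up to logarithmic factors, by
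$$\sqrt{\alpha\mathsf CT}+\Big(e^{2R}\sqrt{WT}\wedge\sum_{w:\Delta(w)>0}\frac{e^{4R}}{\Delta(w)}\Big)+\sum_{t\le T}\min\Big\{\Delta_{\min},\ \frac1\alpha\sqrt{\frac{\mathsf C}{t}},\ \frac{Re^{2R}\,\mathrm{Cov}_t}{\sqrt t}\Big\}.\tag{2}$$

## 3 What Regularization Provides: A Prediction Error Perspective

### 3.1 Structural Properties of Greedy Policies

**Lemma 3.1.** Let $g:\mathcal S\times\mathcal A\to\mathbb R$ and $h=\bar r^*-g$.

(a) If $h\le x$ everywhere, then $\Delta(\pi_g)\le\beta^{-1}\psi(x/\beta)\,\|h\|^2_{\pi_g}$.

(b) If $g$ is centered, then $\Delta(\pi_g)\le\beta^{-1}\psi(R/\beta)\big(\|h\|_{\pi_g}^2+\|h\|^2_{\pi_{\rm ref}}\big)$.

Part (a) is of a known type. The case $x=0$ drives the optimistic analysis of Zhao et al. (2025); see also Pedramfar and Ravanbakhsh (2026). However, centered errors can approach $2R$, so (a) alone gives the exponent $2R/\beta$. Part (b) uses the reference response to reach the optimal exponent $R/\beta$.

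The next lemma has no exponential factor. Let $\xi(v)=\sqrt{2v}\wedge(v/\beta)$. This function is increasing, concave and subadditive on $[0,\infty)$.

**Lemma 3.2.** Let $f,g$ be functions and $\nu$ a policy. Put $d=\beta\,\mathrm{KL}(\nu\|\pi_g)$ and $v=\|f-g\|_\nu^2+\|f-g\|_{\pi_g}^2$. Then
$$\tfrac12d-\xi(v)\ \le\ J_\beta(\pi_g;f)-J_\beta(\nu;f)\ \le\ \tfrac32d+\xi(v).$$

### 3.2 Consequences for Learning and Transfer

**Principle 1: Use an Estimator with Summable Errors.** Bounding the error in each round by $O(1/t)$ loses a factor $\log T$. We bound the sum of the errors directly. Define a distribution on $\mathcal R$, its centered mean, the greedy policy and the error by
$$p_t(r)\propto\prod_{i<t}\mathbb P_r(y_i|s_i,a_i,\tilde a_i)^{1/2},\qquad \hat r_t=\sum_{r\in\mathcal R}p_t(r)\,\bar r,\qquad\hat\pi_t=\pi_{\hat r_t},\qquad h_t=\bar r^*-\hat r_t.\tag{3}$$

**Lemma 3.3.** Under Assump. 2.1, for any learner, with probability at least $1-\delta$,
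$$\text{(a)}\ \ \sum_{t\ge1}\big(\|h_t\|_{\pi_t}^2+\|h_t\|_{\pi_{\rm ref}}^2\big)\le\Lambda,\qquad\quad\text{(b)}\ \ \sum_{i<t}\|h_t\|^2_{\pi_i}\le\Lambda\ \text{ for all }t.$$

Summing Lem. 3.1(b) over the rounds gives our result for learning without sources.

**Corollary 3.4.** With probability at least $1-\delta$, the learner $\pi_t=\hat\pi_t$ satisfies $\sup_T\mathrm{Reg}(T)\le H(R)$.

**Principle 2: Give Each Source a Finite Budget.** By Lem. 3.2, the greedy policy competes with any policy under which its reward estimate is accurate. We therefore sample a source until its estimated cumulative cost exceeds a budget of order $\Lambda/\beta$.

If this takes $n$ samples, then $n\Delta(w)\gtrsim\Lambda/\beta$. By Lem. 3.3(b), every later estimate has squared error $O(\Lambda/n)=O(\beta\Delta(w))$ under that source. This is accurate enough to match its gap up to a constant factor, so the source is never needed again.

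## 4 Transfer Learning with Bounded Regret

**Outline of Main Algorithm.** BTPO takes a finite set of radii $\mathcal E\subset[0,\infty)$ with $0\in\mathcal E$. There are $M=W|\mathcal E|$ *candidates* $j=(w,\varepsilon)\in[W]\times\mathcal E$. In round $t$, candidate $j$ proposes the policy
$$\nu_t^j=\pi_{g_t^j},\qquad g_t^j=\text{the pointwise projection of }\hat r_t\text{ onto }[\bar r^w-\varepsilon,\ \bar r^w+\varepsilon].$$
Radius $0$ gives the source policy itself. A positive radius lets the data correct the source by a limited amount. The budget function is
$$b(n)=\sqrt{\Lambda n}\wedge(\Lambda/\beta).$$

> **Algorithm 1: Budgeted Transfer Policy Optimization (BTPO)**
>
> **Input:** $\Pi$, the sources, $\mathcal E$, $\delta$, and $\alpha\in\{0\}\cup\{\frac12,\frac13,\dots\}$.
>
> Set $\mathcal J_1=[W]\times\mathcal E$ and $n_j=D_j=0$ for all $j$. Set $T_0=\alpha H(R)^2/\mathsf C$, with $T_0=0$ if $\alpha=0$.
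>
> For $t=1,2,\dots$, compute (3) from all past data, and then:
>
> 1. **Oracle round.** If $t\le T_0$ and $\alpha t$ is an integer, play the oracle's next policy and pass it the sample. Set $\mathcal J_{t+1}=\mathcal J_t$.
> 2. **Regular round.** Otherwise:
>    - If $\mathcal J_t=\emptyset$, play $\pi_t=\hat\pi_t$.
>    - If $\mathcal J_t\ne\emptyset$, put $\lambda_t=1/|\mathcal J_t|$ and play $\pi_t=\frac12\hat\pi_t+\frac{\lambda_t}2\sum_{j\in\mathcal J_t}\nu_t^j$.
>    - For each $j\in\mathcal J_t$, add $\lambda_t$ to $n_j$ and add $\lambda_t\,\beta\,\mathrm{KL}(\nu_t^j\|\hat\pi_t)$ to $D_j$.
>    - Set $\mathcal J_{t+1}=\{j\in\mathcal J_t:D_j\le6b(n_j)\}$.

Like TPO, the algorithm evaluates expectations under $\rho$. The oracle is called at most $H(R)^2$ times. It can be tuned to that horizon, or to $T$ when $T$ is known and smaller.

**A Preview of Main Theorem.** Two settings that use no oracle show the main effects.

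**Corollary 4.1.** Let $\alpha=0$ and $W\ge1$. Each of the following holds with probability at least $1-\delta$.

(a) With $\mathcal E=\{0\}$, for all $T$,
$$\mathrm{Reg}(T)=O\big(W\Lambda/\beta+(\Delta_{\min}T\wedge H(R))\big).$$

(b) With $\mathcal E=\{0,\beta,2\beta,\dots,\lceil R/\beta\rceil\beta\}$,
$$\sup_T\mathrm{Reg}(T)=O\big(W\lceil R/\beta\rceil\,H(R\wedge2\varepsilon_{\min})\big).$$

### 4.1 Main Theorem and Interpretation

Let $\varepsilon_\star$ be the smallest radius in $\mathcal E$ that is at least $\varepsilon_{\min}$. Entries of the minimum below are read as $+\infty$ when they are undefined.

**Theorem 4.2 (Total Regret).** Suppose Assump. 2.1 holds and, if $\alpha>0$, that the oracle satisfies Def. 2.2. With probability at least $1-2\delta$ (at least $1-\delta$ if $\alpha=0$), BTPO satisfies, for all $T$,
$$\mathrm{Reg}(T)\le\big(\sqrt{\alpha\mathsf CT}\wedge\alpha H(R)\big)+O\big(\mathrm{Sel}(T)+\mathrm{Lrn}(T)\big),$$
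where
$$\mathrm{Sel}(T)=\sqrt{M\Lambda T}\wedge\Big(\sum_{w=1}^W\frac{\Lambda}{\Delta(w)\vee\beta}+\frac{(M-W)\Lambda}{\beta}\Big),$$
$$\mathrm{Lrn}(T)=\min\Big\{\Delta_{\min}T,\ \ H(R),\ \ M\,H(2\varepsilon_\star),\ \ \sqrt{\frac{\mathsf CT}{\alpha}},\ \ \sum_{t\le T}\sqrt{\frac{\Lambda\,\mathrm{Cov}_t}{t}}\Big\}.$$

**Comparison with TPO.** Take $\mathcal E=\{0\}$, so that $M=W$, and suppose $R\ge1$ and $\Delta_{\min}>0$. The terms of (2) compare with ours as follows, omitting logarithmic factors.

| Term | TPO | BTPO |
|---|---|---|
| Growth as $T\to\infty$ | $\sqrt T$ | bounded |
| Oracle rounds | $\sqrt{\alpha\mathsf CT}$ | $\sqrt{\alpha\mathsf CT}\wedge\alpha H(R)$ |
| Selection, gap-free | $e^{2R}\sqrt{WT}$ | $e^{R/2}\sqrt{WT}$ |
| Selection, per source | $e^{4R}/\Delta(w)$ | $e^{R}/(\Delta(w)\vee\beta)$ |
| Safeguard against poor sources | $\sqrt{\mathsf CT}/\alpha$ | $\sqrt{\mathsf CT/\alpha}\wedge H(R)$ |
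| Coverage factor | $\mathrm{Cov}_t$ | $\sqrt{\mathrm{Cov}_t}$ |

The last row compares only the form of the bounds, because $\mathrm{Cov}_t$ depends on the algorithm. There is also one exception outside the case $\Delta_{\min}>0$: an exact source contributes nothing to the gap-dependent sum in (2), but contributes $\Lambda/\beta$ to ours.

**Lasting Benefits of Transfer.** In (2), an imperfect source does not improve the eventual $\sqrt T$ rate. In Thm. 4.2, it can reduce the regret of the entire run. For example, take $\mathcal E=\{0,\beta\}$ and suppose $\varepsilon_{\min}\le\beta$. Then the total regret is $O(W\Lambda/\beta)$, with no factor $e^{R/\beta}$, no structural complexity measure and no dependence on $T$.

**Remark on Structured Classes.** Bounds based on the eluder dimension can be smaller than $H(R)$ at moderate horizons. To get both, run such an algorithm while its known guarantee is below $H(R)$, and then switch to the learner of Cor. 3.4. The regret is at most twice the smaller bound.

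## 5 The Limits of Transfer Learning

In this section $\beta\le1$. The learner is arbitrary and may know $T$. All the lower bounds use one family of problems.

**The Hard Family.** Fix integers $m,n\ge1$ and $\gamma\in[3\beta,R]$, and put $q=1/(1+e^{\gamma/\beta})$. Prompts are uniform on $[m]\times[n]$. The responses are $\{0,1\}$, and $\pi_{\rm ref}(1|s)=q$. For $\theta\in\{0,1,\dots,n\}^m$, let
$$r_\theta\big((k,i),a\big)=\gamma\,a\,\mathbb I[\theta_k=i].$$
The optimal policy plays response $1$ with probability $1/2$ at the prompts $(k,\theta_k)$ with $\theta_k\neq0$, and with probability $q$ elsewhere. The class $\Pi=\{\pi_{r_\theta}\}$ has size $(n+1)^m$. Its coverability is at most $2$, because there are only two responses.

**Theorem 5.1.** If $nq\ge1$, then for every learner and every $T$,
$$\max_\theta\mathbb E_\theta[\mathrm{Reg}(T)]\ge\frac1{64}\min\Big\{\frac{\beta T}{n},\ \frac{\beta e^{\gamma/\beta}}{\gamma^2}\,m\log(4nq)\Big\}.$$
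If $n\ge q^{-2}$, then moreover $m\log(4nq)\ge\frac12\log|\Pi|$.

Let $\mathfrak R(N)$ be the supremum, over problems with $|\Pi|\le N$ and no sources, of the minimax value of $\sup_T\mathbb E[\mathrm{Reg}(T)]$.

**Corollary 5.2 (Minimax Total Regret).** If $\beta\le1\wedge(R/3)$ and $N\ge2e^{2R/\beta}$, then
$$\frac1{128}\cdot\frac{\beta e^{R/\beta}}{R^2}\log N\ \le\ \mathfrak R(N)\ \le\ 80e^R\cdot\frac{\beta e^{R/\beta}}{R^2}\log N .$$
In particular, $\mathfrak R(N)=\Theta(\beta e^{1/\beta}\log N)$ for $R=1$.

**Implications for Transfer.** Sources that do not depend on $\theta$ reveal nothing about it, so Thm. 5.1 still holds when they are provided. We treat $R$ as a constant and consider three choices.

1. *A small value gap is not enough.* Take $\gamma=R$, $n\ge q^{-2}$ and $r^1\equiv0$. Then $\Delta_{\min}\le\Delta:=\beta/n$ for every $\theta$, and the lower bound is $\Omega(\Delta T\wedge\beta e^{R/\beta}\log|\Pi|)$. This matches the first two entries of $\mathrm{Lrn}(T)$, and $\Delta$ can be arbitrarily small.

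2. *The exponent $2\varepsilon/\beta$ is optimal.* Take $\gamma=2\varepsilon\in[3\beta,R]$, $n\ge q^{-2}$ and $r^1(s,a)=\varepsilon a$. Then $\varepsilon_{\min}\le\varepsilon$, and the total regret is $\Omega(\beta e^{2\varepsilon/\beta}\varepsilon^{-2}\log|\Pi|)$. This is the order of $H(2\varepsilon)$.

3. *Selection costs nearly $W/\beta$.* For $23\le W\le e^{R/\beta}$, take $m=1$, $n=W-1$ and $\gamma=\beta\log(W-2)$, so that $nq=1$. Provide all $W$ rewards $r_\theta$ as sources. One source is exact, yet the total regret is $\Omega(W/(\beta\log^2W))$.

The last result concerns the trade-off controlled by $\alpha$.

**Theorem 5.3.** Let $(1/\beta)\vee(\beta Te^{-R/\beta})\le B\le\beta T/22$. There is a hard family with $m=1$ and the single source $r^1\equiv0$ that has the following property. If a learner has expected regret at most $B/11$ when the source is exact, then it has expected regret at least $T/(32B\log^2T)$ for some other $\theta$.

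For constant $R$ and coverability, and $\sqrt{\alpha T}\ge1/\beta$, BTPO achieves $\tilde O(\sqrt{\alpha T})$ with a single exact source and $\tilde O(\sqrt{T/\alpha})$ always. (Take $\delta=1/T$ to pass to expectations.) In the range of Thm. 5.3, this pair is optimal up to logarithmic factors.

## 6 Conclusion

For finite realizable classes, KL-regularized online RLHF has bounded total regret, and we have determined its minimax order for a fixed reward range. In the worst case, a source with a small value gap only postpones this cost. A source with small uniform error reduces it exponentially.

Several questions remain. Our upper and lower bounds differ by a factor $O(e^R)$. We have not shown that the factor $M$ multiplying $H(2\varepsilon_\star)$ is necessary. Finally, our guarantees are statistical, since the estimator (3) averages over the whole class.

## Outline of the Appendix

- Appx. A proves the structural and estimation lemmas.
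- Appx. B proves the main theorem.
- Appx. C proves the lower bounds.

## A Proofs for Results in Sec. 3

We use the following identity. If $f-g=\beta z$, then $\pi_f=\pi_ge^z/\mathbb E_{\pi_g}e^z$ at each prompt. Hence, at each prompt,
$$\mathrm{KL}(\pi_g\|\pi_f)=\log\mathbb E_{\pi_g}e^{z}-\mathbb E_{\pi_g}z.\tag{4}$$
Suppose that at each prompt the values of $f-g$ lie in an interval of length $2R$. Then (4), Hoeffding's lemma and $\Lambda\ge4R^2$ give
$$\beta\,\mathrm{KL}(\pi_g\|\pi_f)\le2R\wedge\frac{R^2}{2\beta}\le b(1).\tag{5}$$

### A.1 Proof for Lemma 3.1

Put $z=h/\beta$. By (4) and $\log u\le u-1$,
$$\Delta(\pi_g)\le\beta\,\langle\pi_g,\ e^z-1-z\rangle=\beta\,\langle\pi_g,\ z^2\psi(z)\rangle .$$
The integral formula for $\psi$ shows that $\psi(z)$ is increasing and $e^{-z}\psi(z)$ is decreasing on $\mathbb R$. The first fact proves (a).

For (b), Jensen's inequality gives $\mathbb E_{\pi_{\rm ref}}e^{g/\beta}\ge1$ at each prompt, because $g$ is centered. Since $\bar r^*\le R$,
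$$\pi_g\,e^z=\frac{\pi_{\rm ref}\,e^{\bar r^*/\beta}}{\mathbb E_{\pi_{\rm ref}}e^{g/\beta}}\le e^{R/\beta}\pi_{\rm ref}.$$
Where $z\le R/\beta$, we have $\pi_g\psi(z)\le\pi_g\psi(R/\beta)$. Where $z>R/\beta$, we have
$$\pi_g\psi(z)=(\pi_ge^z)\big(e^{-z}\psi(z)\big)\le\pi_{\rm ref}\,\psi(R/\beta).$$
So $\pi_g\psi(z)\le(\pi_g+\pi_{\rm ref})\psi(R/\beta)$ everywhere. Multiply by $\beta z^2$, sum over responses and average over prompts. ∎

### A.2 Proof for Lemma 3.2

By (1),
$$J_\beta(\pi_g;f)-J_\beta(\nu;f)=d+\zeta,\qquad \zeta:=\langle\pi_g,f-g\rangle-\langle\nu,f-g\rangle.\tag{6}$$
Cauchy–Schwarz gives $\zeta^2\le vV$, where
$$V=\mathbb E_{s\sim\rho}\sum_a\frac{(\nu-\pi_g)^2}{\nu+\pi_g}.$$
We have $V\le\mathbb E_\rho\sum_a|\nu-\pi_g|\le2$. We also have
$$V\le2\,\mathbb E_\rho\sum_a(\sqrt\nu-\sqrt{\pi_g})^2\le2\,\mathrm{KL}(\nu\|\pi_g)=2d/\beta .$$
Therefore $|\zeta|\le\sqrt{2v}$ and $|\zeta|\le\sqrt{2vd/\beta}\le d/2+v/\beta$. Together these give $|\zeta|\le d/2+\xi(v)$. ∎

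### A.3 Proof for Lemma 3.3

Let $\mathcal F_t$ contain the history up to and including the choice of $\pi_t$. Define
$$Z_t(r)=\prod_{i<t}\Big(\frac{\mathbb P_r(y_i|s_i,a_i,\tilde a_i)}{\mathbb P_{r^*}(y_i|s_i,a_i,\tilde a_i)}\Big)^{1/2},\qquad \ell_t(r)=1-\mathbb E\Big[\frac{Z_{t+1}(r)}{Z_t(r)}\,\Big|\,\mathcal F_t\Big].$$

**A lower bound on $\ell_t$.** Let $\vartheta(x)=\arcsin\sqrt{\sigma(x)}$. On $[-R,R]$ we have $\vartheta'=\frac12\sqrt{\sigma(1-\sigma)}\ge e^{-R/2}/4$. Also $1-\cos u\ge4u^2/\pi^2$ for $|u|\le\pi/2$. So for $x,x'\in[-R,R]$,
$$1-\sqrt{\sigma(x)\sigma(x')}-\sqrt{\sigma(-x)\sigma(-x')}=1-\cos\big(\vartheta(x)-\vartheta(x')\big)\ge\frac{(x-x')^2}{40e^R}.$$

Take $x$ and $x'$ to be the logits of $r^*$ and $r$ at $(s_t,a_t,\tilde a_t)$. Then $x-x'=f(s_t,a_t)-f(s_t,\tilde a_t)$ with $f=\bar r^*-\bar r$. The cross term in its square has mean zero, because $f$ is centered and the two responses are independent given the prompt. Hence
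$$40e^R\,\ell_t(r)\ge\|\bar r^*-\bar r\|_{\pi_t}^2+\|\bar r^*-\bar r\|^2_{\pi_{\rm ref}}.\tag{7}$$

**Two supermartingales.** Let $\Phi_t=\sum_{r}Z_t(r)$. Then $\Phi_t\ge Z_t(r^*)=1$, $p_t=Z_t/\Phi_t$, and $\mathbb E[\Phi_{t+1}|\mathcal F_t]=\Phi_t(1-\mathbb E_{p_t}\ell_t)$. Since $(1-u)e^u\le1$, both
$$\Phi_t\exp\Big(\sum_{i<t}\mathbb E_{p_i}\ell_i\Big)\qquad\text{and}\qquad\sum_rZ_t(r)\exp\Big(\sum_{i<t}\ell_i(r)\Big)=\Phi_t\,\mathbb E_{p_t}\exp\Big(\sum_{i<t}\ell_i\Big)$$
are nonnegative supermartingales with initial value $|\mathcal R|\le|\Pi|$.

By Ville's inequality, with probability at least $1-\delta$ neither ever exceeds $2|\Pi|/\delta$. On this event, $\Phi_t\ge1$ and Jensen's inequality give, for all $t$,
$$\sum_{i<t}\mathbb E_{p_i}\ell_i\le\log\frac{2|\Pi|}\delta,\qquad\sum_{i<t}\mathbb E_{p_t}\ell_i\le\log\frac{2|\Pi|}\delta .$$
By convexity, $\|h_t\|_\pi^2\le\mathbb E_{r\sim p_t}\|\bar r^*-\bar r\|_\pi^2$ for every policy $\pi$. Combining this with (7) proves (a) and (b). ∎

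**Remark A.1 (Reward Feedback).** Suppose $R=1$, $r^*\in\mathcal R$, and the learner observes $y_t\in[0,1]$ with conditional mean $r^*(s_t,a_t)$. Use instead
$$Z_t(r)=\exp\sum_{i<t}\big[(r^*(s_i,a_i)-y_i)^2-(r(s_i,a_i)-y_i)^2\big].$$
Let $p_t\propto Z_t$, which does not depend on $r^*$, and let $\hat r_t=\mathbb E_{p_t}r$.

Put $u=(r-r^*)(s_t,a_t)\in[-1,1]$. By Hoeffding's lemma, the mean of $Z_{t+1}(r)/Z_t(r)$ given $\mathcal F_t$ and $(s_t,a_t)$ is at most $e^{-u^2/2}\le1-u^2/3$. The first supermartingale above then gives $\sum_t\|r^*-\hat r_t\|^2_{\pi_t}\le3\log(|\mathcal R|/\delta)$ with probability $1-\delta$.

Now apply Lem. 3.1(a) with $x=1$ and $g=\hat r_t+\bar r^*-r^*$, for which $\pi_g=\pi_{\hat r_t}$. With $\eta=1/\beta$, the greedy learner satisfies
$$\sup_T\mathrm{Reg}(T)\le3\,\frac{e^\eta-1-\eta}{\eta}\,\log\frac{|\mathcal R|}{\delta}.$$

## B Proofs for Results in Sec. 4

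### B.1 Proof for Theorem 4.2

We work on the events of Lem. 3.3 and, if $\alpha>0$, Def. 2.2. The rest of the argument is deterministic. Fix $T$.

There are at most $\alpha(T\wedge T_0)$ oracle rounds up to time $T$. Their regret is at most
$$\sqrt{\alpha\mathsf C(T\wedge T_0)}=\sqrt{\alpha\mathsf CT}\wedge\alpha H(R).$$

**Additional Notation.** Let $\mathcal T$ be the set of regular rounds up to $T$, and let $\mathcal T_j=\{t\in\mathcal T:j\in\mathcal J_t\}$. From now on, $n_j$ and $D_j$ denote the counters after round $T$. Round $1$ is regular, so $n_j>0$. Put
$$G=\sum_{t\in\mathcal T}\Delta(\hat\pi_t),\qquad Q=\sum_j\sum_{t\in\mathcal T_j}\lambda_t\Delta(\nu_t^j),\qquad S=\sum_jb(n_j).$$
By convexity of $\Delta$, the regret of the regular rounds is at most $G+Q$. Also define
$$d_t^j=\beta\,\mathrm{KL}(\nu_t^j\|\hat\pi_t),\qquad v_t^j=\|h_t\|^2_{\nu_t^j}+\|h_t\|^2_{\hat\pi_t},\qquad u_t=2\|h_t\|_{\pi_t}^2 .$$

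Lem. 3.3(a) gives $\sum_tu_t\le2\Lambda$. In a regular round, the form of $\pi_t$ gives $\|h_t\|^2_{\hat\pi_t}\le u_t$, and $\lambda_tv_t^j\le u_t$ for $j\in\mathcal J_t$. Since $n\,\xi(2\Lambda/n)=2b(n)$, Jensen's inequality yields
$$\sum_{t\in\mathcal T_j}\lambda_t\,\xi(v_t^j)\le2b(n_j),\qquad\sum_{t\in\mathcal T}\xi\big(\|h_t\|^2_{\hat\pi_t}\big)\le2b(T).\tag{8}$$
Lem. 3.2 with $f=\bar r^*$ and $g=\hat r_t$ gives, for every candidate $j$, whether active or not,
$$\tfrac12d_t^j-\xi(v_t^j)\le\Delta(\nu_t^j)-\Delta(\hat\pi_t)\le\tfrac32d_t^j+\xi(v_t^j).\tag{9}$$

**Part 1: $Q\le G+13S$.** For $j=(w,\varepsilon)$, the function $g_t^j-\hat r_t$ lies pointwise between $0$ and $\bar r^w-\hat r_t$. At each prompt, the latter is centered and has range of length at most $2R$. So the values of $g_t^j-\hat r_t$ lie in an interval of length $2R$, and (5) gives $d_t^j\le b(1)$.

Before its last update, $D_j$ was at most $6b(n_j)$. By concavity of $b$, that update added at most $\lambda_tb(1)\le b(\lambda_t)\le b(n_j)$. Hence $D_j\le7b(n_j)$.

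Multiply the right inequality in (9) by $\lambda_t$, and sum over $j$ and $t\in\mathcal T_j$. With (8), this gives
$$Q\le G+\sum_j\big(\tfrac32D_j+2b(n_j)\big)\le G+13S.$$

**Part 2: $G\le3\Delta_{\min}T+4S+2b(T)$ when $W\ge1$.** Let $j=(w,0)$ with $\Delta(w)=\Delta_{\min}$. Then $\nu_t^j=\pi_{r^w}$ for all $t$.

*Rounds in which $j$ is active.* For $t\in\mathcal T_j$, (9) gives
$$\Delta(\hat\pi_t)\le\Delta_{\min}+\xi(|\mathcal J_t|u_t).$$
Let $I$ be the set of candidates $i$ with $n_i\le\Lambda/\beta^2$, and let $k_t=|\mathcal J_t\cap I|$. By subadditivity,
$$\xi(|\mathcal J_t|u_t)\le\sqrt{2k_tu_t}+(M-|I|)\,u_t/\beta .$$
Every $i\notin I$ has $b(n_i)=\Lambda/\beta$, so the second term sums to at most $2S$.

For the first term, let $i\in I$ and let $i'$ be any candidate. Then $\Lambda(n_i\wedge n_{i'})=b(n_i\wedge n_{i'})^2\le b(n_i)b(n_{i'})$. Using $\lambda_t|\mathcal J_t|=1$, we obtain
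$$\sum_{t\in\mathcal T}k_t=\sum_{i\in I}\sum_{i'}\ \sum_{t\in\mathcal T_i\cap\mathcal T_{i'}}\lambda_t\le\sum_{i\in I}\sum_{i'}(n_i\wedge n_{i'})\le\frac{S^2}{\Lambda}.$$
By Cauchy–Schwarz, $\sum_{t\in\mathcal T}\sqrt{2k_tu_t}\le2S$. So these rounds contribute at most $\Delta_{\min}|\mathcal T_j|+4S$ to $G$.

*Rounds after $j$ is retired.* If such a round exists, then $D_j>6b(n_j)$. On the other hand, (9) gives $d_t^j\le2\Delta_{\min}+2\xi(v_t^j)$. With (8), this gives $D_j\le2n_j\Delta_{\min}+4b(n_j)$. It follows that
$$b(n_j)<n_j\Delta_{\min}.$$

Fix $t\in\mathcal T\setminus\mathcal T_j$. Every $i\in\mathcal T_j$ precedes $t$ and satisfies $\pi_i\ge\frac12\lambda_i\pi_{r^w}$. So Lem. 3.3(b) gives $\|h_t\|^2_{\pi_{r^w}}\le2\Lambda/n_j$, and therefore
$$\xi\big(\|h_t\|^2_{\pi_{r^w}}\big)\le2b(n_j)/n_j<2\Delta_{\min}.$$
By (9) and subadditivity, $\Delta(\hat\pi_t)\le3\Delta_{\min}+\xi(\|h_t\|^2_{\hat\pi_t})$. Summing over these rounds with (8) completes Part 2.

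**Part 3: $G\le2H(R)$.** Apply Lem. 3.1(b) to $g=\hat r_t$. Then use $\pi_t\ge\hat\pi_t/2$ and Lem. 3.3(a).

**Part 4: $G\le6MH(2\varepsilon_\star)$ when $\varepsilon_\star$ exists.** Let $j=(w,\varepsilon_\star)$ with $\|\bar r^w-\bar r^*\|_\infty\le\varepsilon_\star$. The projection interval contains $\bar r^*$, so $g_t^j$ lies pointwise between $\hat r_t$ and $\bar r^*$. Thus
$$|g_t^j-\hat r_t|\le|h_t|,\qquad|\bar r^*-g_t^j|\le|h_t|\wedge2\varepsilon_\star.\tag{10}$$

Apply Lem. 3.2 with $f=g_t^j$, $g=\hat r_t$ and $\nu=\nu_t^j$. The middle expression in that lemma is nonpositive, since $\nu_t^j$ is optimal for $f$. With (10), this gives $d_t^j\le2\xi(v_t^j)$.

By (8), $D_j\le4b(n_j)$. The counters of a retired candidate are frozen with $D_j>6b(n_j)$, so $j$ has not been retired. Hence $\mathcal T_j=\mathcal T$, and $\sum_{t\in\mathcal T}v_t^j\le M\sum_tu_t\le2M\Lambda$.

Put $\psi_\star=\psi(2\varepsilon_\star/\beta)\ge1/2$. Lem. 3.1(a) and (10) give $\Delta(\nu_t^j)\le\psi_\star v_t^j/\beta$. By (9),
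$$\Delta(\hat\pi_t)\le(\psi_\star+1)v_t^j/\beta\le3\psi_\star v_t^j/\beta .$$
Summing over $t\in\mathcal T$ proves the claim.

**Part 5: The oracle and coverage bounds.** By (6) and $d\ge0$, every policy $\nu$ satisfies
$$\Delta(\hat\pi_t)\le\Delta(\nu)+\langle\nu,h_t\rangle+\|h_t\|_{\hat\pi_t}.\tag{11}$$
By Cauchy–Schwarz, the last term sums over $\mathcal T$ to at most $\sqrt{2\Lambda T}$.

*Oracle bound.* Let $\alpha>0$. If $T>T_0$, Part 3 gives $G\le2H(R)\le2\sqrt{\mathsf CT/\alpha}$.

Suppose $T\le T_0$. Before a regular round $t>1/\alpha$, the oracle has been called $n=\lfloor\alpha t\rfloor\ge\alpha t/2$ times. Average (11) over $\nu=\mu_1,\dots,\mu_n$. By Def. 2.2, Lem. 3.3(b) and $\mathsf C\ge\Lambda$,
$$\Delta(\hat\pi_t)\le\sqrt{\mathsf C/n}+\sqrt{\Lambda/n}+\|h_t\|_{\hat\pi_t}\le2\sqrt{\frac{2\mathsf C}{\alpha t}}+\|h_t\|_{\hat\pi_t}.$$
The final bound also holds for $t\le1/\alpha$, because (5) gives $\Delta(\hat\pi_t)\le\sqrt\Lambda$. Summing yields $G\le8\sqrt{\mathsf CT/\alpha}$.

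*Coverage bound.* The two parts of Lem. 3.3 give $\|h_t\|^2_{\pi^t_{\rm mix}}\le2\Lambda/t$. By Cauchy–Schwarz, $\langle\pi^*,h_t\rangle\le\sqrt{2\Lambda\,\mathrm{Cov}_t/t}$. Take $\nu=\pi^*$ in (11) and use $\sqrt T\le\sum_{t\le T}\sqrt{\mathrm{Cov}_t/t}$. This gives
$$G\le3\sum_{t\le T}\sqrt{\Lambda\,\mathrm{Cov}_t/t}.$$

**Merging the Bounds.** Let $X$ be any entry of the minimum defining $\mathrm{Lrn}(T)$. Parts 1–5 give an absolute constant $c\ge1$ such that
$$G+Q\le c\,\big(X+S+b(T)\big).\tag{12}$$
The term $b(T)$ is present only when $X=\Delta_{\min}T$, in which case $M\ge1$.

Since $\sum_jn_j\le T$, we have $S\le\sqrt{M\Lambda T}$. When $b(T)$ is present, it obeys the same bound. This proves the theorem with the first entry of $\mathrm{Sel}(T)$.

For the second entry, we use a self-bounding argument (cf. Zimmert and Seldin, 2021). For all $n,x\ge0$,
$$c\,b(n)\le\frac{nx}{2}+\frac{c^2\Lambda}{x\vee\beta}.\tag{13}$$
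This follows from the AM–GM inequality if $x\ge\beta$, and from $b(n)\le\Lambda/\beta$ otherwise.

Apply (13) to each candidate $(w,0)$ with $x=\Delta(w)$, and to every other candidate with $x=0$. Since $\sum_wn_{(w,0)}\Delta(w)\le Q$,
$$cS\le\frac Q2+c^2\Big(\sum_w\frac\Lambda{\Delta(w)\vee\beta}+\frac{(M-W)\Lambda}\beta\Big).$$
When $b(T)$ is present, (13) with $x=\Delta_{\min}$ gives $c\,b(T)\le X/2+c^2\Lambda/(\Delta_{\min}\vee\beta)$. Substitute these bounds into (12) and move $Q/2$ to the left side. ∎

### B.2 Proof for Corollary 4.1

Part (a) follows from $\mathrm{Sel}(T)\le M\Lambda/\beta$ and $M=W$.

For (b), we have $M\le2W\lceil R/\beta\rceil$, and $\Lambda/\beta\le2H(x)$ for every $x\ge0$. This bounds $\mathrm{Sel}(T)$ as required. If $2\varepsilon_{\min}\ge R$, use the entry $H(R)$ of $\mathrm{Lrn}(T)$. Otherwise $\varepsilon_\star\le\varepsilon_{\min}+\beta$. Since $\psi(x+2)\le e^2\psi(x)$, we get $H(2\varepsilon_\star)\le e^2H(2\varepsilon_{\min})$. ∎

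## C Proofs for Results in Sec. 5

Write $\mathrm{kl}$ for the Bernoulli KL divergence, and put $\tau=T/(mn)$. The regret is a sum of nonnegative contributions from the $m$ groups of prompts $\{k\}\times[n]$.

**Lemma C.1.** Fix a learner, a group $k$, and all coordinates of $\theta$ except $\theta_k$. Let $L_i$ be the expected contribution of group $k$ to $\mathrm{Reg}(T)$ when $\theta_k=i$. If $\frac1n\sum_{i=1}^nL_i\le\beta\tau/16$, then
$$L_0\ge\tfrac14\,nq\beta\tau\,e^{-q\tau\gamma^2}.$$

*Proof.* Let $P_i$ be the law of the interaction when $\theta_k=i$. For $i\in[n]$, define
$$z_{t,i}=\pi_t\big(1|(k,i)\big),\qquad\bar z_i=\frac1T\sum_{t\le T}z_{t,i},\qquad E_i=\{\bar z_i>3q\}.$$
Put $x_1=\frac1n\sum_{i=1}^nP_i(E_i)$ and $x_0=\frac1n\sum_{i=1}^nP_0(E_i)$.

*Regret when the reward is present.* We have $3q\le1/4$. By convexity and Pinsker's inequality,
$$L_i\ge\beta\tau\,\mathbb E_{P_i}\mathrm{kl}(\bar z_i,\tfrac12)\ge\beta\tau\,P_i(E_i^c)/8 .$$
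The hypothesis therefore gives $x_1\ge1/2$.

*Regret when it is absent.* The variational formula for KL gives $\mathrm{kl}(z,q)\ge z-\log(1+(e-1)q)\ge z-2q$. So $\mathrm{kl}(\bar z_i,q)\ge q$ on $E_i$, and
$$L_0\ge\beta\tau\sum_{i=1}^n\mathbb E_{P_0}\mathrm{kl}(\bar z_i,q)\ge nq\beta\tau\,x_0 .$$

*Change of measure.* We use a stopped form of the standard argument (see Garivier et al., 2019). Fix $i\in[n]$, and call a round $t\le T$ *kept* if $\sum_{t'\le t}z_{t',i}\le3qT$. The kept rounds form an initial segment. Whether a round is kept is known before its sample is drawn. The event $E_i$ says that some round is not kept, so it is determined by the samples of the kept rounds and the learner's internal randomness.

In a single round, $P_i$ and $P_0$ differ only in the law of the label, and only when $s_t=(k,i)$ and $a_t\ne\tilde a_t$. This event has conditional probability at most $(z_{t,i}+q)/(mn)$. On it, the divergence between the label laws is $\mathrm{kl}(\sigma(\gamma),\frac12)\le\gamma^2/8$. The chain rule and data processing give
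$$\mathrm{kl}\big(P_i(E_i),P_0(E_i)\big)\le\frac{\gamma^2}{8mn}\,\mathbb E_{P_i}\sum_{t\text{ kept}}(z_{t,i}+q)\le\frac{q\tau\gamma^2}2 .$$

By joint convexity, the same bound holds for $\mathrm{kl}(x_1,x_0)$. On the other hand,
$$\mathrm{kl}(x_1,x_0)\ge x_1\log\frac1{x_0}-\log2\ge\frac12\log\frac1{4x_0}.$$
Hence $x_0\ge\frac14e^{-q\tau\gamma^2}$, which proves the lemma. ∎

### C.1 Proof for Theorem 5.1

Let $T_1=mn\log(4nq)/(q\gamma^2)$. Since $n\ge1/q$ and $\beta\le1$, we have $T_1\ge e^{2\gamma/\beta}/\gamma^2\ge1$.

First suppose $T\le T_1$. Then $e^{-q\tau\gamma^2}\ge1/(4nq)$. Whether or not the hypothesis of Lem. C.1 holds, we get
$$L_0+\frac1n\sum_{i=1}^nL_i\ge\frac{\beta\tau}{16}.$$
Draw the coordinates of $\theta$ independently. Let each be $0$ with probability $1/2$, and uniform on $[n]$ otherwise. Each group then contributes at least $\beta\tau/32$ in expectation. So some $\theta$ has expected regret at least $m\beta\tau/32=\beta T/(32n)$.

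If $T>T_1$, apply this bound to the first $\lfloor T_1\rfloor\ge T_1/2$ rounds and use $1/q\ge e^{\gamma/\beta}$.

Finally, $n\ge q^{-2}$ implies $(4nq)^2\ge16n\ge n+1$. This proves the last claim of the theorem. ∎

### C.2 Proof for Corollary 5.2

For the lower bound, take $\gamma=R$, $m=1$ and $n=N-1$. The assumptions give $n\ge(1+e^{R/\beta})^2=q^{-2}$. Let $T\to\infty$ in Thm. 5.1.

For the upper bound, note that the learner in Cor. 3.4 does not depend on $\delta$. Let $K=40e^R\beta e^{R/\beta}/R^2$. For every $\delta\in(0,1)$, its total regret exceeds $K\log(2N/\delta)$ with probability at most $\delta$. Integrating this tail bounds the expectation by $K(1+\log(2N))\le2K\log N$. ∎

### C.3 Proof for Theorem 5.3

Set $q=B/(\beta T)$ and $\gamma=\beta\kappa$, where $\kappa=\log(1/q-1)$. The assumptions on $B$ give $3\le\kappa\le(R/\beta)\wedge\log T$. Take $m=1$ and
$$n=\lceil qT\gamma^2\rceil=\lceil B\beta\kappa^2\rceil\le2B\beta\kappa^2 .$$
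Then $q\tau\gamma^2\le1$ and $nq\beta\tau=B$.

The source is exact when $\theta=0$. If $L_0\le B/11<B/(4e)$, the conclusion of Lem. C.1 fails, and so its hypothesis fails too. Hence some $i\in[n]$ satisfies
$$L_i>\frac{\beta T}{16n}\ge\frac{T}{32B\kappa^2}\ge\frac{T}{32B\log^2T}.\qquad∎$$
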